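# Matching the Best Basis in Eigenvalue Regularization of Large Integrated Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigenvalue regularization by data splitting keeps the diagonal of a realized covariance matrix in a basis learned from other periods. We ask how much data is needed to do as well as the best basis. There are $p$ assets and $L$ periods, each with $n$ noisy, non-synchronous observations, where $n\le p^2\le nL$. We assume bounded drift and spot covariance matrices, sub-Gaussian noise and no leverage within a period, but no relation between the covariance matrices of different periods. In normalized squared Frobenius loss, averaged over periods, a semidefinite program matches the best basis in hindsight up to an error of order $p/\sqrt{nL}+n^{-1/2}$ and a discretization term. If the integrated covariance matrices commute, the loss itself has this order, with no condition on eigenvalue gaps. In a Gaussian commuting model, no polynomial estimator of polylogarithmic degree improves on $p/\sqrt{nL}$ by more than a polylogarithmic factor. In the same model, with $n\to\infty$, $n\le p^2$ and unlimited computation, consistency is possible exactly when $nL^2/p^2\to\infty$.

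*Key words and phrases.* High frequency data; Integrated covariance matrix; Common principal components; Oracle inequality; Noncommutative Grothendieck inequality; Low-degree polynomials.

*JEL classification:* C13, C14, C55, C58.

## 1 Introduction

Intraday prices make it possible to measure the covariance matrix of asset returns day by day. They carry less information than their number suggests. Because of microstructure noise, $n$ ticks are worth about $\sqrt n$ clean returns, which is the accuracy achieved by pre-averaging (Christensen et al., 2010). Once the number of assets $p$ exceeds $\sqrt n$, the error in a daily estimate is at least comparable to the matrix being estimated.

One response is to impose sparsity (Wang and Zou, 2010) or a factor structure (Aït-Sahalia and Xiu, 2017). Another is to fix a basis and estimate only the eigenvalues (Ledoit and Wolf, 2012; Abadir et al., 2014; Lam, 2016). Lam and Feng (2018) develop the second approach for high frequency data. Their estimator NERIVE divides the sample into finitely many partitions. For each partition it keeps the diagonal of a realized covariance matrix in the eigenbasis of the other partitions pooled together. Liu et al. (2016) also borrow a basis from other periods, in a model where the spot covariance matrix changes only by a scalar.

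Lam and Feng prove that NERIVE is close to an ideal estimator *in the same basis* when $p/n\to c>0$. This leaves open how good that basis is. Pooling can discard what is needed: the daily matrices may share all their eigenvectors while their sum is a multiple of the identity.

Finding a shared basis is the problem of common principal components (Flury, 1984). Its non-orthogonal form underlies source separation by nonstationarity (Pham and Cardoso, 2001) and the GO-GARCH model (van der Weide, 2002). He and Kressner (2024) give an efficient algorithm whose error scales with the Frobenius norm of the perturbation, but for $p\gg\sqrt n$ the perturbation exceeds the signal.

The closest statistical result is that of Bi et al. (2026). For Gaussian sources under exactly fixed mixing, with a fixed number of regimes and separated variance profiles, they find sample complexities $p^2$, $p\log p$ or $p$, according to the dimension of the profiles. Each regime must then supply at least order $p$ observations. For independent and identically distributed non-Gaussian sources, Auddy and Yuan (2025) show that order $p$ observations suffice, while low-degree polynomial methods need about $p^2$. These results do not cover many partitions that are each too short to be informative, nor matrices that have no exact common basis.

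In this paper we treat both cases. With $L$ partitions, and under the assumptions of Section 3, we obtain three results for the normalized squared Frobenius loss averaged over partitions.

1. For $n\le p^2\le nL$, a convex program does as well as the best basis in hindsight, up to order $p/\sqrt{nL}+n^{-1/2}$ and a discretization term (Theorem 2). If a common basis exists, the same bound holds for the distance to the true integrated covariance matrices (Corollary 3).
2. In a Gaussian commuting model, the term $p/\sqrt{nL}$ is unavoidable for polynomial estimators of degree $D\le\sqrt p/2$, up to a factor $D^6$ (Theorem 4).
3. In that model, with $n\to\infty$ and $n\le p^2$, exhaustive search is consistent when $nL^2/p^2\to\infty$, and no estimator is uniformly consistent otherwise (Theorem 5).

Thus when $p/n\to c>0$, consistency in the commuting model is possible with $L\gg\sqrt p$ partitions and achievable in polynomial time with $L\gg p$. Polynomials of polylogarithmic degree need order $p$ partitions, up to logarithms.

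The main idea is to enlarge the set of bases to a convex set of completely positive maps. This set has order $p^4$ parameters. The noncommutative Grothendieck inequality (Pisier, 1978; Haagerup, 1985) reduces the resulting stochastic error to a supremum over only $2p^2$ parameters. Naor et al. (2014) used this inequality for approximation algorithms, and Guédon and Vershynin (2016) used its commutative version to analyze a statistical relaxation. The best-basis benchmark follows Donoho and Johnstone (1994). The lower bound combines the cumulant method of Schramm and Wein (2022) with a path expansion of Haar integrals of the kind in Collins (2003). Kunisky et al. (2024) use related tools for invariant tensor problems.

Section 2 defines the model and the estimator. Section 3 states the results, including an extension to pervasive factors and a consequence for portfolios. Section 4 discusses computation, Section 5 concludes, and Section 6 contains the proofs.

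## 2 Framework and Methodology

The log-prices follow
$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,L],$$
where $W$ is a $p$-dimensional Brownian motion. Partition $j$ is the interval $(j-1,j]$, for example a trading day, so a larger $L$ means a longer time span. With $c_t=\sigma_t\sigma_t^{T}$, the targets are
$$\Sigma_j=\int_{j-1}^j c_t\,dt,\qquad j=1,\dots,L.$$
Each asset trades at least once in every interval $((s-1)/n,s/n]$. Let $X(s)$ collect the log-prices at the last trading times in that interval, which may differ across assets. We observe
$$Y(s)=X(s)+\epsilon(s),\qquad s=1,\dots,nL.$$
We take $n=2m^2$ for an integer $m\ge2$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. The loss of estimators $T=(T_1,\dots,T_L)$ is
$$\mathcal L(T)=\frac1{pL}\sum_{j=1}^L\|T_j-\Sigma_j\|_F^2 .$$
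Consistency means $E\mathcal L(T)\to0$.

### 2.1 Pre-Averaged Covariance Estimator

Divide partition $j$ into a set $\mathcal W_j$ of $m$ consecutive windows. Window $a$ contains $2m$ observations $Y_{a,1},\dots,Y_{a,2m}$. Define
$$y_a=\frac{\sqrt3}{m}\sum_{r=1}^m(Y_{a,m+r}-Y_{a,r}),\qquad \Delta_{a,r}=Y_{a,2r}-Y_{a,2r-1},$$
$$V_a=y_ay_a^T-\frac3{m^2}\sum_{r=1}^m\Delta_{a,r}\Delta_{a,r}^T,\qquad S_j=\sum_{a\in\mathcal W_j}V_a .$$
Then $S_j$ is a bias-corrected pre-averaging estimator of $\Sigma_j$ with disjoint windows.

### 2.2 The Proposed Estimator

For an orthogonal matrix $P$, the regularization step of NERIVE is the linear map
$$\Phi_P(M)=P\operatorname{diag}(P^TMP)P^T .$$
Choosing $P$ is a nonconvex problem. For $\rho\ge1$, we instead consider the class $\mathcal C_\rho$ of all maps
$$\Phi(M)=\sum_\alpha H_\alpha MH_\alpha^T,\qquad \sum_\alpha H_\alpha H_\alpha^T\preceq\rho I,\quad \sum_\alpha H_\alpha^TH_\alpha\preceq\rho I, \tag{2.1}$$
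where the $H_\alpha$ are finitely many real $p\times p$ matrices.

**Proposition 1.** *The class $\mathcal C_\rho$ is compact and convex, and contains every $\Phi_P$. For $\Phi\in\mathcal C_\rho$, any matrix $M$ and any symmetric $N$,*
$$\|\Phi(M)\|_F\le\rho\|M\|_F,\qquad |\langle\Phi(M),N\rangle|\le\rho\|M\|_*\|N\|. \tag{2.2}$$

*Proof of Proposition 1.* Following Choi (1975), put $J=\sum_\alpha\operatorname{vec}(H_\alpha)\operatorname{vec}(H_\alpha)^T$. Every positive semidefinite $p^2\times p^2$ matrix has this form. The map $\Phi$ and both constrained sums in (2.1) are linear in $J$, and $\operatorname{tr}J\le\rho p$. This gives compactness and convexity. Taking the $H_\alpha$ to be the projections onto the columns of $P$ gives $\Phi_P$.

For any $N$, the Cauchy–Schwarz inequality gives
$$|\langle\Phi(M),N\rangle|=\Big|\sum_\alpha\langle H_\alpha M,NH_\alpha\rangle\Big|\le\rho\|M\|_F\|N\|_F .$$
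For symmetric $N$, the matrix $\sum_\alpha H_\alpha^TNH_\alpha$ lies between $\pm\rho\|N\|I$. These two facts prove (2.2). □

We select a map by leaving out one window at a time. Let $\widehat\Phi$ minimize over $\mathcal C_\rho$ the convex criterion
$$Q(\Phi)=\frac1{pL}\sum_{j=1}^L\Big\{\|\Phi(S_j)\|_F^2-2\sum_{a\ne b\in\mathcal W_j}\langle\Phi(V_a),V_b\rangle\Big\}. \tag{2.3}$$
The estimator $\widehat\Sigma_j$ is $\widehat\Phi(S_j)$ with its negative eigenvalues set to zero. The fitted values $\widehat\Phi(S_j)$ are unique, because the quadratic part of $Q$ is strictly convex in them. We write $\mathcal L(\Phi)$ for the loss of $(\Phi(S_j))_{j\le L}$.

## 3 Asymptotic Theory

Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be $\sigma$-algebras such that the prices and observations up to time $j-1$ are $\mathcal G_j$-measurable. Fix $K\ge2$. Positive constants $c$ and $C$ depend only on $K$.

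Assumptions on the drift, volatility and trading times:

(V1) On partition $j$, the trading times and the paths of $\mu$ and $\sigma$ are $\mathcal G_j$-measurable. Given $\mathcal G_j$, the process $W_t-W_{j-1}$ is a standard Brownian motion on that partition.

(V2) $\|c_t\|\le K$ and $\|\mu_t\|\le K$ for all $t$.

Assumption on the microstructure noise:

(E1) On partition $j$, $\epsilon(s)=\Gamma_sZ_s$, where $\Gamma_s$ is $\mathcal G_j$-measurable and $\|\Gamma_s\|\le K$. Given $\mathcal G_j$, the entries of the $Z_s$ are independent of each other and of $W$. Each has conditional mean zero, variance one and moment generating function at most $e^{Kt^2}$.

Assumption (V1) allows any exogenous stochastic volatility. It also allows the volatility to depend arbitrarily on prices in earlier partitions. It excludes leverage within a partition.

Let $g$ be the tent function that vanishes at the ends of each window and equals one at its midpoint. The discretization error is
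$$\beta=\max_{j\le L}E\Big\|\int_{j-1}^j(3g(t)^2-1)c_t\,dt\Big\| .$$
The function $3g^2-1$ integrates to zero over each window. Hence $\beta=0$ if $c_t$ is constant within partitions. We have $\beta=O(n^{-1/2})$ if $c_t$ has uniformly bounded variation on each partition, and $\beta=O(n^{-\gamma/2})$ if it is uniformly $\gamma$-Hölder there, both in spectral norm.

**Theorem 2.** *Let (V1), (V2) and (E1) hold, and let $n\le p^2\le nL$. Then*
$$E\Big\{\mathcal L(\widehat\Sigma)-\min_{\Phi\in\mathcal C_\rho}\mathcal L(\Phi)\Big\}\le C\rho\Big(\frac p{\sqrt{nL}}+\frac1{\sqrt n}+\beta\Big).$$
*In particular, the bound holds with the benchmark $\min_P\mathcal L(\Phi_P)$.*

The minimum is inside the expectation, so the benchmark may use both the data and the true matrices. Besides all bases, $\mathcal C_1$ contains block-diagonal truncation in any orthonormal basis, averaging over any finite group of rotations, linear shrinkage toward $p^{-1}\operatorname{tr}(S_j)I$, and mixtures of these. When one such map preserves the targets and removes most of the noise, we obtain consistency.

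**Corollary 3.** *Let the conditions of Theorem 2 hold. Suppose that $\Sigma_j=A\Lambda_jA^T$ for all $j$, where $\|A\|^2\|A^{-1}\|^2\le\rho$, and the $\Lambda_j$ are block diagonal with a common pattern and blocks of size at most $b$. The matrix $A$ and the pattern are unknown and $\mathcal G_1$-measurable. Then*
$$E\mathcal L(\widehat\Sigma)\le C\rho^2\Big(\frac p{\sqrt{nL}}+\frac b{\sqrt n}+\beta\Big). \tag{3.1}$$

Common eigenvectors correspond to $\rho=b=1$. The eigenvalues may cross, cluster or coincide.

**Remark 1.** NERIVE uses a different basis for each partition. Suppose that the partitions, including their volatility paths, are independent and identically distributed. Conditioning on the other partitions shows that any basis computed from them and applied to $S_j$ has risk at least $\min_PE\mathcal L(\Phi_P)$. Theorem 2 then covers every such rule. By symmetry, the risk bound also holds for each single partition, including the latest.

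### 3.1 Lower Bounds and the Cost of Computation

By the *Gaussian commuting model* we mean the following special case. Trading is synchronous at the times $s/n$, with $X_0=0$ and $\mu=0$. The noise vectors are independent $N(0,I)$. On partition $j$ we have $c_t=\Sigma_j$, where the $\Sigma_j$ commute and have eigenvalues in $[1/2,3/2]$. Here $\beta=0$.

For $0<\theta\le1/2$, consider the prior
$$\Sigma_j=I+\theta\,\Xi_j,\qquad \Xi_j=\sum_{k=1}^p\xi_{jk}u_ku_k^T, \tag{3.2}$$
where $U=(u_1,\dots,u_p)$ is a Haar orthogonal matrix and the $\xi_{jk}$ are independent uniform signs, independent of $U$.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le D\le\sqrt p/2$, and use the prior (3.2) in the Gaussian commuting model with*
$$\theta^2=c_0\min\Big\{1,\frac p{D^6\sqrt{nL}}\Big\}.$$
*If the entries of $T_1,\dots,T_L$ are polynomials of degree at most $D$ in the observations, then $E\mathcal L(T)\ge\theta^2/2$.*

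For polylogarithmic $D$, this matches the first term of (3.1) up to a polylogarithmic factor. It also rules out consistency of such polynomials when $nL\le p^2/D^{12}$. The next theorem shows that this obstacle is not a lack of information.

Let $\check\Sigma_j=\check P\check\Lambda_j\check P^T$, where $(\check P,\check\Lambda)$ minimizes $\sum_j\|S_j-P\Lambda_jP^T\|_F^2$ over orthogonal $P$ and diagonal $0\preceq\Lambda_j\preceq KI$.

**Theorem 5.** *(a) Let (V1), (V2) and (E1) hold, and let $n\le p^2\le nL^2$. Then*
$$E\Big\{\mathcal L(\check\Sigma)-\min_P\frac1{pL}\sum_j\|\Phi_P(\Sigma_j)-\Sigma_j\|_F^2\Big\}\le C\Big\{\Big(\frac p{L\sqrt n}\Big)^{1/2}+n^{-1/4}+\beta\Big\}.$$
*(b) For $p$ above an absolute constant, every estimator has maximal risk at least $c\min\{1,p/(L\sqrt n)\}$ over the Gaussian commuting model.*

The minimum in (a) is zero for commuting matrices. Hence, in the Gaussian commuting model with $n\to\infty$ and $n\le p^2$, uniform consistency is possible if and only if $nL^2/p^2\to\infty$.

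**Remark 2.** Lower bounds for polynomials of polylogarithmic degree are a standard form of evidence for computational hardness (Schramm and Wein, 2022). Theorem 4 is not a lower bound for all polynomial-time algorithms, and we do not claim that $\widehat\Sigma$ is itself a low-degree polynomial.

### 3.2 Extension to Pervasive Factors

Assumption (V2) excludes eigenvalues of order $p$. They can be allowed if a rough standardizing matrix $B$ is available in advance, such as the inverse square root of a long-run covariance matrix.

(V3) There is a known $\mathcal G_1$-measurable $p\times p$ matrix $B$ such that $\|B\|$, $\|Bc_tB^T\|$ and $\|B\mu_t\|$ are at most $K$. Also $\operatorname{tr}c_t\le Kp$, $\|\mu_t\|^2\le Kp$ and $p\le Kn$.

**Theorem 6.** *Replace (V2) by (V3). Apply the estimator to $BY(s)$, take $B\Sigma_jB^T$ as the targets, and define $\beta$ using $Bc_tB^T$. Then Theorem 2 and Corollary 3 hold for these targets, with $\beta$ replaced by $\beta+n^{-1/4}$.*

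### 3.3 Application to Portfolio Allocation

For a vector $z$ of return forecasts, the portfolio minimizing $R_j(w)=w^T\Sigma_jw$ subject to $w^Tz=1$ is $w_j=\Sigma_j^{-1}z/(z^T\Sigma_j^{-1}z)$. Let $\widehat w_j$ be the same expression computed from $\widehat\Sigma_j$, after clipping its eigenvalues to $[1/K,K]$.

**Corollary 7.** *Let the conditions of Corollary 3 hold, with $\Sigma_j\succeq I/K$. If $z$ is uniform on the unit sphere and independent of everything else, then*
$$\frac1L\sum_jE\Big\{\frac{R_j(\widehat w_j)}{R_j(w_j)}-1\Big\}\le C\rho^2\Big(\frac p{\sqrt{nL}}+\frac b{\sqrt n}+\beta\Big).$$

This concerns a typical direction $z$. It gives no guarantee for a prescribed one, such as the vector of ones.

## 4 Practical Implementation

Up to a constant, $pL\,Q(\Phi)$ equals
$$\sum_j\|\Phi(S_j)-S_j\|_F^2+2\sum_a\langle\Phi(V_a),V_a\rangle ,$$
a residual sum of squares plus a linear penalty. In terms of the matrix $J$ of Proposition 1, its minimization is a semidefinite program of size polynomial in $p$ and $L$. A solution with objective within $\delta$ of the optimum increases the bound of Theorem 2 by at most $\delta$. With $\rho=1$, the estimator needs neither $K$ nor a penalty parameter.

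The variable $J$ is $p^2\times p^2$, so a general-purpose solver will be expensive for large portfolios. We report no numerical experiments.

## 5 Conclusion

Under the assumptions of Theorem 2, the best basis for eigenvalue regularization can be matched in polynomial time once the total number of ticks $nL$ is large relative to $p^2$, provided that $n$ is large and $\beta$ is small. If the eigenvectors persist, the integrated covariance matrices are then estimated consistently even when $p$ is proportional to $n$. In the Gaussian commuting model, the same threshold is necessary for low-degree polynomials, up to logarithms, although fewer partitions suffice for exhaustive search. Spectral-norm loss, jumps and leverage within a partition are not covered.

## 6 Proof of Theorems

Write $E_j$ for expectation given $\mathcal G_j$. For $a\in\mathcal W_j$, put $C_a=E_jV_a$ and $N_a=V_a-C_a$, and let $\bar\Sigma_j=E_jS_j$. Lemmas 1 and 2 assume (V1), (V2), (E1) and $n\le p^2$, so that $m\le p$.

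**Lemma 1.** *Given $\mathcal G_j$, the matrices $V_a$, $a\in\mathcal W_j$, are independent, and the following hold.*

*(a) $\|C_a\|\le C/m$, $E_j\|V_a\|_*\le Cp/m$, and $\|\bar\Sigma_j-3\int_{j-1}^jg^2c_t\,dt\|\le C/m$.*

*(b) For a fixed real matrix $M$ and $|\lambda|\,\|M\|\le cm$,*
$$E_j\exp\{\lambda\operatorname{tr}(MN_a)\}\le\exp(C\lambda^2\|M\|_F^2/m^2).$$

*(c) Let $F$ be the sum of the $V_a$ over a fixed subset of $\mathcal W_j$. With conditional probability at least $1-2e^{-p}$,*
$$\|F\|\le Cp/m,\qquad\|F\|_F^2\le Cp^2/m. \tag{6.1}$$

*Proof of Lemma 1.* We work conditionally on $\mathcal G_j$. Each $V_a$ depends only on the Brownian increments and the noise in window $a$, which gives independence.

The price part of $y_a$ is $\sqrt3\int G(t)\,dX_t$, integrated over the window, where $G(t)$ is diagonal. Its $i$th entry is $\min(k,2m-k)/m$, where $k$ counts the sampled trades of asset $i$ in the window before time $t$. Thus $\|G(t)-g(t)I\|\le1/m$. The window has length $1/m$, so
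$$\|\operatorname{var}y_a\|\le C/m,\quad\|E_jy_a\|\le C/m,\quad\|\operatorname{var}\Delta_{a,r}\|\le C,\quad\|E_j\Delta_{a,r}\|\le C/m. \tag{6.2}$$
These imply the first two bounds in (a).

The noise contributes $3m^{-2}\sum_s\Gamma_s\Gamma_s^T$ to the expectation of each of the two terms of $V_a$, so it cancels. The drift contributes $O(m^{-2})$ to $C_a$ in spectral norm. The price parts of the $\Delta_{a,r}$ contribute $O(m^{-3})$. Replacing $G$ by $gI$ costs $O(m^{-2})$. Summing over the $m$ windows completes (a).

Each centered vector in (6.2) is a linear image of independent sub-Gaussian variables of variance one. For such a vector $\zeta$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$E\exp\{\lambda(\zeta^TM\zeta-\operatorname{tr}M)\}\le\exp(C\lambda^2\|M\|_F^2)\quad\text{if }|\lambda|\,\|M\|\le c .$$
The quadratic form arising from $y_a^TMy_a$ has Frobenius norm at most $C\|M\|_F/m$ and spectral norm at most $C\|M\|/m$. The $\Delta_{a,r}$ are independent of one another, so for the correction term these norms are at most $C\|M\|_Fm^{-3/2}$ and $C\|M\|m^{-2}$. The means add linear terms that are sub-Gaussian with variance proxy at most $C\|M\|^2m^{-3}$. Hölder's inequality combines these bounds into (b).

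For (c), consider the matrix with columns $y_a$ and the matrix with columns $\Delta_{a,r}$. Each has independent sub-Gaussian columns, at most $m$ and $m^2$ of them respectively. The usual net argument bounds their squared spectral norms by $Cp/m$ and $C(p+m^2)$, with probability at least $1-2e^{-p}$. Their ranks are at most $m$ and $\min(p,m^2)$. Hence $\|F\|\le Cp/m$ and $\|F\|_*\le Cp$, which imply (6.1). □

Part (b) implies
$$E_j\{\operatorname{tr}(MN_a)\}^2\le C\|M\|_F^2/m^2. \tag{6.3}$$
Therefore any sum of the $V_a$, or of the $N_a$, over a fixed subset of $\mathcal W_j$ has conditional mean squared Frobenius norm at most $Cp^2/m$.

**Lemma 2.** *If also $p^2\le nL$, then*
$$E\sup_{\Phi\in\mathcal C_\rho}\frac1{pL}\Big|\sum_j\sum_{a\ne b\in\mathcal W_j}\langle\Phi(V_a),N_b\rangle\Big|\le C\rho\Big(\frac p{m\sqrt L}+\frac1m\Big).$$

*Proof of Lemma 2.* Label the windows of each partition by $1,\dots,m$. A sum over $a\ne b$ is four times the average, over subsets $\mathcal I$ of the labels, of the sum over $a\in\mathcal I$ and $b\notin\mathcal I$. It therefore suffices to fix $\mathcal I$ and treat $\sum_j\langle\Phi(F_j),F_j'\rangle$, where, within partition $j$,
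$$F_j=\sum_{a\in\mathcal I}V_a,\qquad F'_j=\sum_{b\notin\mathcal I}N_b .$$
These two matrices are independent given $\mathcal G_j$.

Let $\chi_j$ indicate that $F_j$ satisfies (6.1). By (2.2), Lemma 1(c) and the Cauchy–Schwarz inequality, the terms with $\chi_j=0$ contribute at most
$$\frac\rho{pL}\sum_jE\{(1-\chi_j)\|F_j\|_F\|F_j'\|_F\}\le C\rho\,\frac pm\,e^{-p/2}\le\frac{C\rho}m .$$

For the other terms, define a bilinear form on complex $p\times p$ matrices by
$$\mathcal B(M,M')=\sum_j\chi_j\operatorname{tr}(MF_jM'F_j').$$
Let $\|\mathcal B\|$ be the supremum of $|\mathcal B|$ over $\|M\|,\|M'\|\le1$. The noncommutative Grothendieck inequality (Haagerup, 1985) states that, for any bilinear form and any finite families of matrices,
$$\Big|\sum_\alpha\mathcal B(M_\alpha,M'_\alpha)\Big|\le\|\mathcal B\|\,\nu(M)\,\nu(M'),\qquad\nu(M)^2=\Big\|\sum_\alpha M_\alpha^*M_\alpha\Big\|+\Big\|\sum_\alpha M_\alpha M_\alpha^*\Big\| .$$
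Taking $M_\alpha=H_\alpha$ and $M'_\alpha=H_\alpha^T$ gives
$$\sup_{\Phi\in\mathcal C_\rho}\Big|\sum_j\chi_j\langle\Phi(F_j),F'_j\rangle\Big|\le2\rho\|\mathcal B\| . \tag{6.4}$$

Let $\mathcal N$ be a $1/4$-net of the real spectral-norm unit ball, with $|\mathcal N|\le9^{p^2}$. Separating real and imaginary parts and using bilinearity, we get $\|\mathcal B\|\le8\max_{\mathcal N\times\mathcal N}|\mathcal B|$.

Fix $M,M'\in\mathcal N$. The matrix $\chi_jMF_jM'$ obeys the bounds (6.1). Apply Lemma 1(b) to the summands of $F_j'$, conditionally on $\mathcal G_j$ and $F_j$, successively for $j=L,\dots,1$. This yields
$$E\exp\{\lambda\mathcal B(M,M')\}\le\exp(CL\lambda^2p^2/m^2),\qquad|\lambda|\le cm^2/p .$$
For positive $\lambda$ in this range, the maximal inequality over the net gives
$$E\|\mathcal B\|\le C\Big(\frac{p^2}\lambda+\frac{\lambda Lp^2}{m^2}\Big).$$
Since $p^2\le2m^2L$, we may take $\lambda$ to be a small multiple of $m/\sqrt L$. Then $E\|\mathcal B\|\le Cp^2\sqrt L/m$. Substituting in (6.4) and dividing by $pL$ proves the lemma. □

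*Proof of Theorem 2.* Expanding the square and writing $V_b=N_b+C_b$ gives
$$\mathcal L(\Phi)=Q(\Phi)+\frac1{pL}\sum_j\|\Sigma_j\|_F^2+2\{I_1(\Phi)+I_2(\Phi)-I_3(\Phi)\},$$
where
$$I_1=\frac1{pL}\sum_j\sum_{a\ne b\in\mathcal W_j}\langle\Phi(V_a),N_b\rangle,\quad I_2=\frac1{pL}\sum_j\langle\Phi(S_j),\bar\Sigma_j-\Sigma_j\rangle,\quad I_3=\frac1{pL}\sum_a\langle\Phi(V_a),C_a\rangle .$$
Lemma 2 controls $I_1$. The matrices $\bar\Sigma_j-\Sigma_j$ and $C_a$ are $\mathcal G_j$-measurable. Hence (2.2) and Lemma 1(a) give
$$E\sup_\Phi|I_2|\le C\rho(m^{-1}+\beta),\qquad E\sup_\Phi|I_3|\le C\rho/m .$$
Since $\widehat\Phi$ minimizes $Q$,
$$\mathcal L(\widehat\Phi)-\min_\Phi\mathcal L(\Phi)\le4\sup_\Phi|I_1+I_2-I_3| .$$
Projection onto the positive semidefinite cone does not increase the Frobenius distance to $\Sigma_j$, so $\mathcal L(\widehat\Sigma)\le\mathcal L(\widehat\Phi)$. □

*Proof of Corollary 3.* Let $\Pi_\alpha$ be the coordinate projections onto the blocks, and put $H_\alpha=A\Pi_\alpha A^{-1}$. Then $\sum_\alpha H_\alpha H_\alpha^T\preceq\|A^{-1}\|^2AA^T\preceq\rho I$, and the other constraint in (2.1) follows in the same way. The resulting map $\Phi$ fixes every $\Sigma_j$. As an operator for the Frobenius norm, it has rank at most $pb$ and norm at most $\rho$. By (6.3),
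$$E_j\|\Phi(S_j-\bar\Sigma_j)\|_F^2\le C\rho^2pb/m .$$
Also $\|\bar\Sigma_j-\Sigma_j\|\le C$, so $E\|\Phi(\bar\Sigma_j-\Sigma_j)\|_F^2\le C\rho^2p(m^{-1}+\beta)$. Thus $E\mathcal L(\Phi)\le C\rho^2(b/m+\beta)$, and Theorem 2 applies. □

We turn to the lower bounds.

**Lemma 3.** *In the Gaussian commuting model, the observations are fixed linear functions of vectors which, given the $\Sigma_j$, are independent with*
$$\tilde y_{jl}\sim N\big(0,\,I+\kappa_l(\Sigma_j-I)\big),\qquad j\le L,\quad0\le l\le n .$$
*Here $0\le\kappa_l\le1$ and $\sum_l\kappa_l^2\le C\sqrt n$.*

*Proof of Lemma 3.* Put $\tilde y_{j0}=X_j-X_{j-1}$ and $\kappa_0=1$. Subtract from the observations in partition $j$ the linear interpolation of $X_{j-1}$ and $X_j$. What remains is a Brownian bridge plus noise, independent of the endpoints.

The covariance matrix of a standard bridge on the grid has eigenvalues
$$b_l=\{4n\sin^2(\pi l/(2n))\}^{-1}\le n/l^2\quad(1\le l<n),\qquad b_n=0 .$$
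Rotate the time index to its eigenbasis and divide by $\sqrt{1+b_l}$. This gives the claim with $\kappa_l=b_l/(1+b_l)\le\min(1,n/l^2)$. □

The next lemma is the bound of Schramm and Wein (2022), with a short proof in the form we need.

**Lemma 4.** *Let $y=y_0+Z$, where $Z\sim N(0,I/2)$ is independent of $(x,y_0)$, the scalar $x$ is bounded, and $y$ has a moment generating function near zero. Write*
$$\frac{E(xe^{v^Ty})}{Ee^{v^Ty}}=\sum_\alpha r_\alpha v^\alpha .$$
*Every polynomial $f$ of degree at most $D$ satisfies*
$$E\{f(y)-x\}^2\ge Ex^2-\sum_{|\alpha|\le D}2^{|\alpha|}\alpha!\,r_\alpha^2 .$$

*Proof of Lemma 4.* Comparing Taylor coefficients gives $E\{xf(y)\}=\sum_\alpha r_\alpha E\partial^\alpha f(y)$ for monomials, and hence for all polynomials. Put $\bar f(z)=Ef(y_0+z)$. Jensen's inequality and the Hermite expansion of $\bar f$ give
$$Ef(y)^2\ge E\bar f(Z)^2=\sum_\alpha\frac{\{E\partial^\alpha f(y)\}^2}{2^{|\alpha|}\alpha!}.$$
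By the Cauchy–Schwarz inequality, $(Exf)^2\le Ef^2\sum_{|\alpha|\le D}2^{|\alpha|}\alpha!r_\alpha^2$. Completing the square in $(Ef^2)^{1/2}$ finishes the proof. □

The columns of $U$ are dependent, so their contributions to a cumulant do not simply add. The following lemma shows that summing over columns still costs only one factor of $p$. For even $d$, let $\mathcal U_d=\sum_{k=1}^pu_k^{\otimes d}$. Joint cumulants of tensors are taken entrywise.

**Lemma 5.** *Let $d_0,\dots,d_s$ be positive even integers with sum $2h$, where $4h^2\le p$. Then*
$$\|\operatorname{cum}(\mathcal U_{d_0},\dots,\mathcal U_{d_s})\|_F\le2(2h)^h(2h^2)^s\,p^{1-h/2}.$$

*Proof of Lemma 5.* Let $\mathcal P$ be the set partition of the $2h$ tensor positions into the $s+1$ given groups. Write $\vee$ for the join of set partitions and $\#$ for the number of blocks. For a pairing $\pi$ of the positions, let $\delta_\pi$ be the tensor equal to one when all paired indices agree, and zero otherwise. Then $\|\delta_\pi\|_F=p^{h/2}$.

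The orthogonal Weingarten formula (Collins and Śniady, 2006) is
$$E\prod_{r=1}^{2h}U_{i_rk_r}=\sum_{\pi,\pi'}\delta_\pi(i)\,\delta_{\pi'}(k)\operatorname{Wg}(\pi,\pi'),$$
where $\operatorname{Wg}$ is the inverse of the Gram matrix $(p^{\#(\pi\vee\pi')})$.

Put $d(\pi,\pi')=h-\#(\pi\vee\pi')$. If $d(\pi,\pi')=e$, then $\pi'$ can be reached from $\pi$ by $e$ switches, each re-pairing two pairs. There are $h(h-1)$ switches at each step, so there are at most $h^{2e}$ such $\pi'$. Hence the Gram matrix is $p^h$ times the sum of the identity and a matrix with row sums at most $1/3$.

We invert it by the Neumann series and sum over column indices that are constant on the blocks of $\mathcal P$. This gives
$$E\bigotimes_{i=0}^s\mathcal U_{d_i}=p^{-h}\sum_{\pi_0,\dots,\pi_l}(-1)^l\,p^{\#(\pi_0\vee\mathcal P)-\sum_id(\pi_{i-1},\pi_i)}\,\delta_{\pi_l}. \tag{6.5}$$
The sum is over all finite paths of pairings, $l\ge0$, whose consecutive elements differ.

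Now let $\mathcal Q$ be coarser than $\mathcal P$. The Gram matrix restricted to pairings that refine $\mathcal Q$ is the tensor product of the Gram matrices of its blocks. Therefore the product of moments over the blocks of $\mathcal Q$ is (6.5) restricted to paths whose elements all refine $\mathcal Q$. By Möbius inversion, the cumulant is (6.5) restricted to paths for which $\mathcal P\vee\pi_0\vee\dots\vee\pi_l$ has one block.

The partition $\pi_{i-1}\vee\pi_i$ is obtained from $\pi_{i-1}$ by $d(\pi_{i-1},\pi_i)$ mergers of two blocks. So step $i$ reduces the number of blocks in the running join by at most $d(\pi_{i-1},\pi_i)$. Every surviving path thus has total length at least $e_*=\#(\pi_0\vee\mathcal P)-1$, and $e_*\le s$.

There are at most $(2h^2)^e$ paths of total length $e$ from a given $\pi_0$. The absolute values of the surviving weights therefore sum to at most
$$\sum_{e\ge e_*}p^{e_*+1-e}(2h^2)^e\le2p(2h^2)^s .$$
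Multiplying by $p^{-h}$, by $\|\delta_\pi\|_F$, and by the bound $(2h)^h$ on the number of pairings $\pi_0$ proves the lemma. □

*Proof of Theorem 4.* By Lemma 3 and symmetry in $j$, it suffices to show that
$$E\|f(\tilde y)-\Xi_1\|_F^2\ge p/2$$
for every matrix-valued polynomial $f$ of degree at most $D$. Note that $\|\Xi_1\|_F^2=p$. Every conditional covariance in Lemma 3 is at least $I/2$, so Lemma 4 applies to each entry of $\Xi_1$.

For $v=(v_{jl})$ with $v_{jl}\in\mathbb R^p$, put $q_j(u)=\frac\theta2\sum_l\kappa_l(u^Tv_{jl})^2$. Then
$$E(e^{v^T\tilde y}\mid U,\xi)=\exp\Big\{\tfrac12\|v\|^2+\sum_{j,k}\xi_{jk}q_j(u_k)\Big\}.$$
Averaging over the signs gives, near $v=0$,
$$\frac{E(\Xi_1e^{v^T\tilde y})}{Ee^{v^T\tilde y}}=\frac{E(\Psi e^{\psi})}{Ee^{\psi}}=\sum_{s\ge0}\frac1{s!}\operatorname{cum}(\Psi,\underbrace{\psi,\dots,\psi}_{s}), \tag{6.6}$$
where
$$\Psi=\sum_ku_ku_k^T\tanh q_1(u_k),\qquad\psi=\sum_{j,k}\log\cosh q_j(u_k).$$

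The Taylor coefficients of $\tanh$ and $\log\cosh$ are at most one in absolute value. Expand both functions. Only positive even degrees $2e$ in $v$ occur in (6.6). The terms of degree $2e$ are indexed by compositions $e=e_0+\dots+e_s$, with $e_0$ odd and $e_1,\dots,e_s$ even and positive. There are at most $2^e$ of them, and each has $2s\le e-1$.

Let $\Omega_j$ be the diagonal matrix on the index set $\{(j',l)\}$ with entries $\theta\kappa_l/2$ when $j'=j$, and zero otherwise. Put $\omega=\|\Omega_j\|_F^2\le C\theta^2\sqrt n$. Up to a reordering of indices and a scalar of modulus at most one, each term has coefficient tensor
$$\operatorname{cum}(\mathcal U_{2e_0+2},\mathcal U_{2e_1},\dots,\mathcal U_{2e_s})\otimes\Omega_1^{\otimes e_0}\otimes\bigotimes_{i=1}^s\Big(\sum_j\Omega_j^{\otimes e_i}\Big).$$
Two of its indices label the entry of $\Xi_1$, and the rest are contracted with $v^{\otimes2e}$.

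The $\Omega_j$ have disjoint supports, so $\|\sum_j\Omega_j^{\otimes e_i}\|_F^2=L\omega^{e_i}$. For $2e\le D$, Lemma 5 applies with $h=e+1\le D$. The squared norm of the coefficient tensor is therefore at most
$$4(2h)^{2h}(2h^2)^{2s}p^{1-e}\omega^eL^s\le4(2h)^{2h}(2h^2)^{e-1}\,\omega\Big(\frac{\omega\sqrt L}p\Big)^{e-1}.$$

If $\sum_{|\alpha|=d}r_\alpha v^\alpha=\langle\mathcal A,v^{\otimes d}\rangle$, then $r_\alpha$ is a sum of $d!/\alpha!$ entries of $\mathcal A$. Hence $\sum_\alpha\alpha!r_\alpha^2\le d!\|\mathcal A\|_F^2$. The quantities subtracted in Lemma 4, summed over the entries of $\Xi_1$, thus total at most
$$\sum_{1\le e\le D/2}2^{2e}(2e)!\,4^e\cdot4(2h)^{2h}(2h^2)^{e-1}\omega\Big(\frac{\omega\sqrt L}p\Big)^{e-1}\le C\omega\sum_{e\ge1}\Big(\frac{CD^6\omega\sqrt L}p\Big)^{e-1}.$$
The choice of $\theta$ gives $D^6\omega\sqrt L/p\le Cc_0$. For small $c_0$, the right side is at most $2C\omega\le p/2$, as required. □

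*Proof of Theorem 5.* (a) For every $P$, the family $(\Phi_P(\Sigma_j))_j$ is feasible in the least squares problem. The excess loss is therefore at most
$$\frac4{pL}\sup_{P,\Lambda}\Big|\sum_j\langle S_j-\Sigma_j,P\Lambda_jP^T\rangle\Big| .$$
By Lemma 1(a), replacing $\Sigma_j$ by $\bar\Sigma_j$ costs $C(m^{-1}+\beta)$ in expectation.

The remaining supremum is at most $K$ times the norm of the trilinear form
$$\sum_j\operatorname{tr}\{M\Lambda_jM'(S_j-\bar\Sigma_j)\},$$
where $\|M\|,\|M'\|\le1$ and the diagonals of the $\Lambda_j$ range over $[-1,1]^{pL}$. This norm is at most twice the maximum over a product of $1/6$-nets, whose log-cardinality is at most $C(p^2+pL)$. By Lemma 1(b), its expectation is at most
$$C\Big(\frac{p^2+pL}\lambda+\frac{\lambda pL}m\Big),\qquad0<\lambda\le cm .$$
Take $\lambda$ to be a small multiple of $\{m(p+L)/L\}^{1/2}$, which is allowed because $p\le\sqrt2\,mL$. Dividing by $pL$ gives $C\{p/(mL)+1/m\}^{1/2}$.

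(b) There are at least $e^{cp^2}$ projections $\Pi$ of rank $\lfloor p/2\rfloor$ at mutual Frobenius distance at least $c\sqrt p$ (Szarek, 1982). Set $\Sigma_j=I+\theta\Pi$ for every $j$, with $\theta\le1/2$. By Lemma 3, the Kullback–Leibler divergence to the model $\Sigma_j=I$ is at most
$$L\sum_l\kappa_l^2\theta^2\|\Pi\|_F^2\le C\theta^2pL\sqrt n .$$
Take $\theta^2$ to be a small multiple of $\min\{1,p/(L\sqrt n)\}$. Fano's inequality, applied to $L^{-1}\sum_jT_j$, gives maximal risk at least $c\theta^2$. □

*Proof of Theorem 6.* All quantities now refer to the transformed data $BY(s)$. By (V3),
$$\|B(G-gI)\sigma_t\|_F+\|B(G-gI)\mu_t\|\le C\sqrt p/m\le C .$$
The price part of each $\Delta_{a,r}$ has mean squared norm at most $Cp/n\le C$, and its mean has norm at most $C\sqrt p/n\le C/m$. Thus (6.2) remains valid. So do Lemmas 1 and 2, except for the last bound of Lemma 1(a).

In its place, put $\mathcal E_j=\bar\Sigma_j-3\int_{j-1}^jg^2Bc_tB^T\,dt$. In Frobenius norm, replacing $G$ by $gI$ contributes at most $C\sqrt p/m$ to $\mathcal E_j$. The drift contributes $C/m$, and the price parts of the $\Delta_{a,r}$ contribute $Cp/n$. Hence $\|\mathcal E_j\|_F\le C\sqrt p/m$.

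By (2.2) and $E\|S_j\|_F\le Cp/\sqrt m$, the contribution of the $\mathcal E_j$ to $E\sup|I_2|$ is at most $C\rho\sqrt p\,m^{-3/2}\le C\rho n^{-1/4}$. Their contribution to $E\mathcal L(\Phi)$ in Corollary 3 is at most $C\rho^2m^{-2}$. The other steps are unchanged. □

*Proof of Corollary 7.* Let $\widetilde\Sigma_j$ be the clipped estimator. Clipping is the Frobenius projection onto a convex set containing $\Sigma_j$, so it does not increase the loss. By optimality of $w_j$ and the spectral bounds,
$$R_j(\widehat w_j)-R_j(w_j)=R_j(\widehat w_j-w_j)\le C\|(\widetilde\Sigma_j^{-1}-\Sigma_j^{-1})z\|^2,\qquad R_j(w_j)\ge1/K .$$
The expectation of the upper bound over $z$ is at most $Cp^{-1}\|\widetilde\Sigma_j-\Sigma_j\|_F^2$. Now apply Corollary 3. □
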